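# A Short Proof of Recursive Feasibility and Convergence for Contraction-Based Tube MPC with a Corrected Error Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higuchi and Sato proposed a tube-based model predictive controller for bilinear Koopman predictors. Their main theorem asserts recursive feasibility and convergence of the nominal trajectory. This paper gives a short, self-contained proof in which the modeling error enters through a single triangle inequality. No disturbed dynamics are differentiated, and no tube radii are compared. We assume contraction of the nominal predictor on the constraint set, a bound on the modeling error in Riemannian distance, and the original tightening and terminal conditions. As in the original scheme, the minimizers defining the controller are taken to exist. The error bound corrects the printed constant, which can be too small for a state-dependent metric. We also admit a zero tightening constant only if the corresponding derivative vanishes near the constraint set. Two scalar examples show that the theorem fails if either amendment is omitted. Constraint satisfaction and, for the original terminal equality constraint, the ultimate bound on the true state follow from the same argument.

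## I. Introduction

Model predictive control (MPC) [1] enforces constraints by repeatedly optimizing a predicted trajectory. When the predictor is inexact, tube-based MPC (TMPC) [2], [3] surrounds the prediction with sets that contain the true state. For nonlinear systems, these sets can be taken to be Riemannian balls of a control contraction metric (CCM) [4], as in the continuous-time scheme of Sasfi, Zeilinger, and Köhler [5]. Higuchi and Sato [6] developed a discrete-time scheme of this kind for predictors learned by bilinear Koopman regression. Their main result [6, Thm. 2] states that initial feasibility implies feasibility at all times and convergence of the nominal state and input to the target.

The proof in [6] combines a robust contraction estimate, a constraint lemma imported from [5], and a comparison between two sequences of tube radii. Related schemes have since been analyzed. The follow-up paper [7] treats proportional error bounds and holds the disturbance fixed along the curve joining the nominal and true states. De Jong and Lazar work in lifted coordinates [8], and more recently with arbitrary connecting curves in place of geodesics [9]. All of [6]–[9] propagate the connecting curve through the *disturbed* dynamics, so they require a contraction inequality at every disturbed successor.

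That step can be avoided. The true system is evaluated at only one state–input pair in each period. We therefore propagate the curve through the nominal predictor and add the error once, at its endpoint. We also keep the old radii when shifting the optimal solution, so that the true state affects just one inequality in the feasibility check. The whole proof then consists of one proposition and one paragraph.

The tools are known. Combining nominal incremental stability with a mismatch measured by the incremental Lyapunov function appears in Köhler et al. [10], where the incremental Lyapunov function is assumed to be given. The stopping argument below is from [5, Prop. 5], in the form for general curves given in [9, Prop. 1], and we prove it in full. Shifting a tube and summing the cost decrease are classical [1]–[3]. Our contribution is to reduce the theorem of [6] to these steps, without robust contraction or monotonicity of the terminal set.

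The printed theorem needs two amendments. Its error constant must bound the Riemannian distance between the true and predicted successors, which the formula in [6] does not ensure. A degenerate case of zero tightening must also be excluded. We give a counterexample to each unamended statement. Our error condition is the weakest under which the one-step tube estimate holds, so it admits the printed constant whenever that estimate is valid for it.

Section II recalls the controller, Section III contains the proof, and Section IV gives the counterexamples.

**Notation:** We write $\mathbb I_{[a,b]}=\{a,\dots,b\}$ and $\|w\|_M=\sqrt{w^\top Mw}$ for a symmetric positive definite matrix $M$. The Euclidean norm is $\|\cdot\|$. Curves are piecewise continuously differentiable maps on $[0,1]$.

## II. Preliminaries

### A. Problem Setup

The true system is $x_+=f(x,u)$, with $x\in\mathbb R^{n_x}$ and $u\in\mathbb R^{n_u}$. The target is $(x_{\rm ref},u_{\rm ref})$, and the constraint set is the compact set
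$$
Z=\{(x,u)\mid h_j(x,u)\le 0,\ j\in\mathbb I_{[1,n_h]}\},
$$
where each $h_j$ is continuously differentiable. The predictor $F$ is continuously differentiable on a neighborhood of $Z$.

In [6], $F$ is a reprojected bilinear Koopman realization. The analysis there takes as given that, for each $(x,u)\in Z$, some $d\in D$ satisfies
$$
f(x,u)=f_W(x,u,d):=F(x,u)+E(x,u)d. \tag{1}
$$
We use (1) only to relate our assumptions to those of [6].

### B. Metric and Feedback

Let $M(x)$ be a continuous, symmetric positive definite matrix function on $\mathbb R^{n_x}$, and let $K(x)\in\mathbb R^{n_u\times n_x}$ be continuous. The length of a curve $\gamma$ up to parameter $t$ is
$$
\sigma(t)=\int_0^t\|\dot\gamma(s)\|_{M(\gamma(s))}\,ds .
$$
The distance $V(x,z)$ is the infimum of $\sigma(1)$ over curves from $z$ to $x$. Concatenating curves gives the triangle inequality for $V$.

The *lift* of $\gamma$ from an input $v$ is the state–input curve
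$$
\xi(s)=\Big(\gamma(s),\ v+\int_0^sK(\gamma(r))\dot\gamma(r)\,dr\Big).
$$
For a continuously differentiable map $\varphi(x,u)$, put $\nabla_K\varphi=\frac{\partial\varphi}{\partial x}+\frac{\partial\varphi}{\partial u}K(x)$. The chain rule reads
$$
\frac{d}{ds}\varphi(\xi(s))=\nabla_K\varphi(\xi(s))\,\dot\gamma(s). \tag{2}
$$
The feedback $\kappa(x,z,v)$ is the input component of $\xi(1)$ when $\gamma$ is a shortest curve from $z$ to $x$.

### C. Tube-Based MPC

Fix a horizon $N\ge1$, constants $\lambda\in(0,1)$, $L\ge0$, and $c_j\ge0$, and a terminal set $\mathbb X_f\subseteq\mathbb R^{n_x}\times\mathbb R_{\ge0}$. A *plan* $p$ consists of states $z_0,\dots,z_N$, inputs $v_0,\dots,v_{N-1}$, and nonnegative radii $\delta_0,\dots,\delta_N$ such that, for all $i\in\mathbb I_{[0,N-1]}$ and all $j$,
$$
\begin{aligned}
&z_{i+1}=F(z_i,v_i),\qquad \delta_{i+1}=\lambda\delta_i+L,\\
&h_j(z_i,v_i)+c_j\delta_i\le0,\qquad (z_N,\delta_N)\in\mathbb X_f .
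\end{aligned} \tag{3}
$$
These conditions do not involve the true state. The cost of a plan is
$$
J(p)=\sum_{i=0}^{N-1}\ell(z_i,v_i)+\ell_f(z_N),\qquad
\ell(z,v)=\|z-x_{\rm ref}\|_Q^2+\|v-u_{\rm ref}\|_R^2,
$$
with $Q,R$ positive definite and $\ell_f\ge0$. At time $k$ the controller solves
$$
\min_{\text{plans }p}\ J(p)\quad\text{subject to}\quad V(x(k),z_0)\le\delta_0 . \tag{4}
$$
It selects a minimizer $p_k$, with entries $z_{i|k},v_{i|k},\delta_{i|k}$, and applies $u(k)=\kappa(x(k),z_{0|k},v_{0|k})$.

This is the controller [6, (22)–(24)], with $\lambda=\sqrt{1-\rho_c}$ and with $L$ in place of the constant $L_E$ used there. As in [6], its definition presupposes that the shortest curve and the optimal plan exist whenever (4) is feasible.

## III. Proposed Proof

### A. Nominal Contraction Metric

**Assumption 1.** For all $(x,u)\in Z$, $w\in\mathbb R^{n_x}$, and $j\in\mathbb I_{[1,n_h]}$,
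$$
\|\nabla_KF(x,u)\,w\|_{M(F(x,u))}\le\lambda\|w\|_{M(x)}, \tag{5a}
$$
$$
|\nabla_Kh_j(x,u)\,w|\le c_j\|w\|_{M(x)}, \tag{5b}
$$
$$
V(f(x,u),F(x,u))\le L. \tag{5c}
$$
If $c_j=0$, then $\nabla_Kh_j$ vanishes on a neighborhood of $Z$.

**Remark 1.** These conditions compare with [6] as follows.

- Inequality (5a) is the case $d=0$ of the robust contraction condition [6, Assumption 1]. The proof in [6] also uses this case, and the error sets constructed there contain $0$. Remark 2 covers $0\notin D$.
- Inequality (5b) restates the definition of $c_j$ in [6, Prop. 2] as a maximal operator norm. The domain of that maximum is not specified there. If it is the whole space, the condition on $c_j=0$ holds automatically. If it is $Z$, as in [5], some such condition is needed (Section IV-B).
- Inequality (5c) specifies the error constant. Under (1), the straight segment from $F(x,u)$ to $f(x,u)$ shows that it holds with
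$$
L=\sup_{(x,u)\in Z,\ d\in D,\ s\in[0,1]}\|E(x,u)d\|_{M(f_W(x,u,sd))}. \tag{6}
$$
The printed constant $L_E$ is (6) with $s$ fixed at $1$. The two agree for constant $M$, but in general $L_E$ is insufficient (Section IV-A).

### B. Tube and Feedback Analysis

One proposition gives both constraint satisfaction and propagation of the tube.

**Proposition 1.** Let Assumption 1 hold, and suppose that $h_j(z,v)+c_j\delta\le0$ for all $j$. Let $\gamma$ be a curve from $z$ to $x$ of length at most $\delta$. Let $\xi$ be its lift from $v$, and write $\xi(1)=(x,u)$. Then $\xi$ lies in $Z$, and
$$
V(f(x,u),F(z,v))\le\lambda\delta+L. \tag{7}
$$

*Proof.* Since $\xi(0)=(z,v)\in Z$ and $Z$ is closed, there is a largest $t\in[0,1]$ with $\xi([0,t])\subseteq Z$. Integrating (2) and using (5b) gives
$$
h_j(\xi(t))\le h_j(z,v)+c_j\sigma(t)\le c_j\big(\sigma(t)-\sigma(1)\big).
$$
Suppose that $\sigma(t)<\sigma(1)$. Then every $h_j$ with $c_j>0$ is negative at $\xi(t)$, and every other $h_j$ is constant along $\xi$ near $t$. Thus $\xi$ stays in $Z$ beyond $t$, a contradiction. Hence $\sigma(t)=\sigma(1)$, so $\xi$ is constant on $[t,1]$ and lies entirely in $Z$.

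By (2) and (5a), the curve $F\circ\xi$ has length at most $\lambda\delta$. It joins $F(z,v)$ to $F(x,u)$, and $F(x,u)$ is within distance $L$ of $f(x,u)$ by (5c). The triangle inequality gives (7). ∎

Taking $x=z$ and $\delta=0$ in (7) returns (5c), so no weaker condition on $L$ yields this proposition. In the same way, (5c) holds with $L=L_E$ whenever the estimate claimed in [6, Prop. 1] is true.

**Remark 2.** The case $0\notin D$ is handled by the fixed-disturbance device of [7, Prop. 1]. Replace (5a) by the robust condition of [6], which is (5a) for every map $f_W(\cdot,\cdot,d)$ with $d\in D$. Replace (5c) by (1) and $V(f_W,F)\le L$ on $Z\times D$, which holds for the constant (6). The first paragraph of the proof is unchanged. Choose $d$ with $f(x,u)=f_W(x,u,d)$. The curve $f_W(\xi(\cdot),d)$ has length at most $\lambda\delta$, ends at $f(x,u)$, and starts within distance $L$ of $F(z,v)$. This gives (7). The results below use Assumption 1 only through Proposition 1, so they hold in this setting too.

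### C. Terminal Set Constraint

The following conditions are those of [6, Assumption 2].

**Assumption 2.** There is a map $k_f$ such that, for all $(z,\delta)\in\mathbb X_f$ and all $j$, with $v=k_f(z)$ and $z_+=F(z,v)$,
$$
h_j(z,v)+c_j\delta\le0,\qquad (z_+,\lambda\delta+L)\in\mathbb X_f,\qquad \ell(z,v)+\ell_f(z_+)\le\ell_f(z).
$$

Put $\delta_f=L/(1-\lambda)$. If $F(x_{\rm ref},u_{\rm ref})=x_{\rm ref}$ and $h_j(x_{\rm ref},u_{\rm ref})+c_j\delta_f\le0$ for all $j$, then the choice
$$
\mathbb X_f=\{x_{\rm ref}\}\times[0,\delta_f],\qquad k_f\equiv u_{\rm ref},\qquad \ell_f\equiv0 \tag{8}
$$
from [6, Prop. 3] satisfies Assumption 2. Indeed, $\delta\mapsto\lambda\delta+L$ maps $[0,\delta_f]$ into itself, and $\ell(x_{\rm ref},u_{\rm ref})=0$.

### D. TMPC Guarantees

We can now prove the main theorem.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let (4) be feasible at $k=0$. Then (4) is feasible and $(x(k),u(k))\in Z$ for all $k\ge0$. Moreover, $z_{0|k}\to x_{\rm ref}$ and $v_{0|k}\to u_{\rm ref}$ as $k\to\infty$.

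*Proof.* Suppose that (4) is feasible at time $k$. Extend $p_k$ by one step with the input $k_f(z_{N|k})$, and delete its first state, input, and radius. By Assumption 2, the result $p'$ is a plan, and
$$
J(p')\le J(p_k)-\ell(z_{0|k},v_{0|k}).
$$
Proposition 1, applied to the shortest curve from $z_{0|k}$ to $x(k)$, gives $(x(k),u(k))\in Z$ and $V(x(k+1),z_{1|k})\le\delta_{1|k}$. The latter is exactly the constraint in (4) for $p'$ at time $k+1$. Thus feasibility persists, and $J(p_{k+1})\le J(p')$. Summing over $k$ and using $J\ge0$ yields
$$
\sum_{k=0}^\infty\ell(z_{0|k},v_{0|k})\le J(p_0)<\infty .
$$
The terms tend to zero, and the two limits follow because $Q$ and $R$ are positive definite. ∎

**Remark 3.** The proof in [6] resets the first radius of the candidate to $V(x(k+1),z_{1|k})$. It must then compare the new radii with the old ones and recheck the tightened constraints. It also needs $\mathbb X_f$ to be closed under decreasing $\delta$, a property assumed in [5, (16d)] but not listed in [6]. Keeping the old radii removes all three requirements.

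Optimality is used above only through $J(p_{k+1})\le J(p')$, as in suboptimal MPC [11]. Minimality of the curve is used only to bound its length by $\delta_{0|k}$, as in [9].

The ultimate bound [6, Cor. 1] follows directly.

**Corollary 1.** In addition to the hypotheses of Theorem 1, suppose that $M(x)\succeq\alpha_1I$ for all $(x,u)\in Z$, with $\alpha_1>0$. Suppose also that $\mathbb X_f\subseteq\mathbb R^{n_x}\times[0,\delta_f]$, as is the case for (8). Then
$$
\limsup_{k\to\infty}\|x(k)-x_{\rm ref}\|\le\frac{\delta_f}{\sqrt{\alpha_1}} .
$$

*Proof.* Every plan satisfies
$$
\lambda^N(\delta_0-\delta_f)=\delta_N-\delta_f\le0. \tag{9}
$$
The shortest curve from $z_{0|k}$ to $x(k)$ therefore has length at most $\delta_f$. By Proposition 1, $M\succeq\alpha_1I$ along it. Hence $\|x(k)-z_{0|k}\|\le\delta_f/\sqrt{\alpha_1}$, and $z_{0|k}\to x_{\rm ref}$ by Theorem 1. ∎

## IV. Counterexamples

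Both examples have scalar state and input, with
$$
E=1,\quad D=[-1,1],\quad K=0,\quad \lambda=\tfrac12,\quad x_{\rm ref}=u_{\rm ref}=0 .
$$
The predictor is $F(x,u)=ax$ with $a\ne0$, a bilinear realization with the single observable $x$. We use the printed constant $L=L_E$, the terminal ingredients (8), and any horizon $N\ge1$.

The terminal constraint forces $z_0=0$, and (9) forces $\delta_0\le\delta_f$. Conversely, we check in each example that $h_j(0,0)+c_j\delta_f\le0$, so $z_i=v_i=0$, $\delta_i=\delta_f$ is a plan. Consequently,
$$
\text{(4) is feasible at time }k\iff V(x(k),0)\le\delta_f=2L_E. \tag{10}
$$

### A. The Printed Error Constant

Let $a=1/500$ and $f(x,u)=ax+1$, so that (1) holds. Let $Z=[-5,5]\times[-1,1]$ be defined by the functions $\pm x-5$ and $\pm u-1$. Take
$$
M(y)=m(y)^2,\qquad m(y)=1+\frac1{\sqrt{y^2+10^{-4}}} .
$$
This metric is smooth, with $1\le m\le101$. Since $101a<1/2$, the full robust contraction condition of [6] holds with $\rho_c=3/4$.

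For $|x|\le5$, $|d|\le1$, and $y=ax+d$, we have
$$
|d|\le|y|+10^{-2}\le\sqrt2\,\sqrt{y^2+10^{-4}} .
$$
Therefore
$$
L_E=\max_{|x|\le5,\ |d|\le1}|d|\,m(ax+d)\le1+\sqrt2,\qquad\text{so}\qquad \delta_f<5 .
$$
Whether the $c_j$ are computed over $Z$ or over the whole space, the state constraints have $0<c_j\le1$ and the input constraints have $\nabla_Kh_j\equiv0$. Thus $h_j(0,0)+c_j\delta_f\le0$, and every hypothesis of [6, Thm. 2] holds.

By (10), the problem is feasible at $x(0)=0$. The next state is $x(1)=1$, and
$$
V(1,0)=\int_0^1m(y)\,dy=1+\operatorname{arsinh}(100)>1+\ln200>6 .
$$
The problem is therefore infeasible at $k=1$, and [6, Thm. 2] is false as printed.

The gap lies in the proof of [6, Prop. 1]. It integrates the norm of $Ed$ in the metric at $f_W(\cdot,\cdot,sd)$, whereas $L_E$ controls that norm only at $s=1$. The later paper [7] uses a different constant, to which this example does not apply.

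### B. Zero Tightening Constants

Let $a=1/2$ and $M=1$, and take
$$
h_1=\max\{0,x^2-1\}^2,\qquad h_2=u^2-1,\qquad f(x,u)=\tfrac x2+1+h_1(x).
$$
These functions are continuously differentiable, and $Z=[-1,1]^2$. Condition (1) and the robust contraction condition hold, and $L_E=1$ satisfies (5c). Maximizing over $Z$ gives $c_1=c_2=0$, so $h_j(0,0)+c_j\delta_f\le0$.

By (10), feasibility means $|x(k)|\le2$. Starting from $x(0)=1$, we obtain $x(1)=3/2$ and $x(2)=53/16>2$, so feasibility is lost. Hence the last sentence of Assumption 1 cannot be omitted. In [9], this degeneracy is excluded by requiring $c_j>0$.

## V. Conclusion

We gave a short proof of recursive feasibility, constraint satisfaction, and nominal convergence for the TMPC scheme of Higuchi and Sato. It needs contraction only for the nominal predictor, adds the modeling error by one triangle inequality, and shifts the tube without altering it. The result requires an error constant that bounds the Riemannian mismatch and a nondegeneracy condition on zero tightening constants. Without either of these, the original statement can fail.
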